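# Plug-in Level Sets at Singular Levels: A Consistency Criterion and the Law of the Hausdorff Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the plug-in estimator of a nonempty set $\{x: p_1\le f(x)\le p_2\}$, where $f$ is continuous on a compact domain. The estimator of $f$ is assumed to be uniformly strongly consistent, to satisfy a functional central limit theorem, and to be exact where the limiting variance vanishes. When $p_1=p_2$, balls in the domain are assumed to be connected. With no further condition on $f$, the estimated set converges in distribution to an explicit random set. It is consistent if and only if the limiting variance vanishes at every local minimum of $f$ at level $p_2$ and every local maximum at level $p_1$.

Suppose next that the estimator is consistent and the variance is positive on the two levels. We approximate the distribution function of the Hausdorff error, uniformly, by the probability that a Gaussian field stays in an explicit band. This yields a limit law for every subanalytic $f$. For averages of independent, identically distributed fields with square integrable norm, we also prove a law of the iterated logarithm. When $p_1=p_2$, these quantitative results need a geometric condition on the level set, which is automatic for subanalytic $f$. The results are applied to the mean of a random set and to its mean boundary.

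## 1. Introduction

Many sets of statistical interest arise by thresholding an unknown function. One example is the set of covariates at which a mean response is acceptable. Another is the mean of a random shape, defined through its oriented distance function.

Let $f$ be continuous on a compact set $\mathcal D\subset\mathbb R^d$, and let $\widehat f_n$ be a continuous estimator of $f$. For $-\infty\le p_1\le p_2\le\infty$, put
$$
F=\{x: p_1\le f(x)\le p_2\},\qquad \widehat F_n=\{x: p_1\le \widehat f_n(x)\le p_2\},
$$
and let $\rho_n$ be the Hausdorff distance between these sets. The choice $p_1=-\infty$ gives sublevel sets, and $p_1=p_2$ gives contours. The points that may be lost in estimation are those of $M=M_1\cup M_2$, where
$$
\begin{aligned}
M_1&=\{x: f(x)=p_1 \text{ and } f\le p_1 \text{ near } x\},\\
M_2&=\{x: f(x)=p_2 \text{ and } f\ge p_2 \text{ near } x\}.
\end{aligned}
$$

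Extending a result of Molchanov [Mol], Jankowski and Stanberry [JS1, Theorem 2.3] showed that $\rho_n\to0$ almost surely if $M=\emptyset$ and

**(A1)** $\ \sup_x|\widehat f_n(x)-f(x)|\to0$ almost surely.

Their converse rests on a pathwise hypothesis about the sign of $\widehat f_n-f$, and they observe that consistency is possible when $M\neq\emptyset$ [JS1, Remark 4.4]. Three questions remain. Exactly when is $\widehat F_n$ consistent? How does it behave when it is not? How large is $\rho_n$ when it is?

We treat these questions under the Gaussian form of the assumption that [JS1] uses for confidence regions:

**(A2)** $\ \mathbb Z_n=\sqrt n(\widehat f_n-f)\Rightarrow\mathbb Z$ in $C(\mathcal D)$, where $\mathbb Z$ is a centred Gaussian field.

Two side conditions are stated in Section 1.1. A third, needed only for the size of the error of a contour, is stated in Section 3.

Sufficient conditions for consistency and upper bounds on the error appear in [CGR, JS2, DP]. Rates under polynomial growth conditions are obtained in [CHT, SSN]. The closest distributional results are those of Molchanov [Mol, Theorem 3.1] and of Chen, Genovese and Wasserman [CGW]. The former requires a nonvanishing derivative of a one-sided modulus of continuity of $f$. The latter treats smoothed densities whose gradient is bounded away from zero near the contour; it also gives an approximation rate and allows a shrinking bandwidth, which we do not.

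Telschow, Ren and Schwartzman [TRS] dispense with gradient conditions, but their limit theorem concerns inclusions between excursion sets and not the Hausdorff error. Weak limits of solution sets are studied in [AP]. Recently, Khan, Komarova and Nekipelov [KKN] showed that inconsistent estimators in discrete response models converge to random sets with finitely many values. We know of no earlier version of the results below for arbitrary continuous functions, or for arbitrary analytic singularities.

Section 2 gives the limit of $\widehat F_n$ and the consistency criterion. Section 3 describes the size of the error, in distribution and almost surely. Section 4 specializes to means of random sets. The proofs are collected in the Appendix.

### 1.1. Notation and Assumptions

We assume that $F\ne\emptyset$. Topological notions are relative to $\mathcal D$, and $B_t(x)=\{y\in\mathcal D:|y-x|\le t\}$. We write $d_A(x)$ for the distance from $x$ to $A$, with $d_\emptyset=\infty$, and $\|\cdot\|$ for the supremum norm. The compact subsets of $\mathcal D$ carry the Hausdorff distance $\rho$. The empty set is an isolated point, at infinite distance from all other sets. Put
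$$
\Gamma=\{x:f(x)\in\{p_1,p_2\}\},\qquad \sigma^2(x)=\operatorname{var}\mathbb Z(x).
$$
The function $\sigma$ is continuous. Throughout, we assume (A1), (A2) and the following.

**(A3)** If $x\in M$ and $\sigma(x)=0$, then $\widehat f_n(x)=f(x)$ almost surely, for every $n$.

**(A4)** If $p_1=p_2$, then every ball $B_t(x)$ is connected.

Assumption (A3) is vacuous if $\sigma>0$ on $M$. It excludes biases that (A2) cannot detect, such as $f\equiv p_2$ and $\widehat f_n\equiv p_2+1/n$.

We call $\widehat f_n$ an *IID average* if $\widehat f_n=n^{-1}\sum_{i\le n}X_i$, where the $X_i$ are independent and identically distributed in $C(\mathcal D)$, $E\|X_1\|<\infty$, and $f=EX_1$. Then (A1) is the strong law of large numbers. Moreover, (A2) implies (A3), because $\operatorname{var}X_1(x)=\sigma^2(x)$ by the converse to the central limit theorem.

Assumption (A4) holds for convex $\mathcal D$. Some condition of this kind is needed for contours, also in [JS1, Corollary 2.4]. To see this, take $\mathcal D=\{0\}\cup\{\pm1/k:k\ge1\}$, $f(x)=x$ and $p_1=p_2=0$. Let $\widehat f_n=f+\bar\xi_n$, where $\bar\xi_n$ is the mean of $n$ independent standard normal variables. Then $M=\emptyset$, but $\widehat F_n$ is almost surely empty.

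## 2. Consistency

For $z\in C(\mathcal D)$, define the compact set
$$
L(z)=F\setminus\big(\{x\in M_2:z(x)>0\}\cup\{x\in M_1:z(x)<0\}\big).
$$

**Theorem 2.1.** *Assume (A1)–(A4).*

1. *$\widehat F_n\Rightarrow L(\mathbb Z)$ with respect to the Hausdorff distance.*
2. *The following are equivalent:*
   - *(a) $\rho_n\to0$ almost surely;*
   - *(b) $\rho_n\to0$ in probability along some subsequence;*
   - *(c) $\sigma=0$ on $M$.*
3. *If $\widehat f_n$ is an IID average, then almost surely*
$$
\limsup_{n\to\infty}\rho_n=\operatorname{ess\,sup}\rho(L(\mathbb Z),F).
$$

The proof that (c) implies (a) uses only (A1), (A4) and the equality $\widehat f_n=f$ on $M$. The sufficient condition of [JS1, Theorem 2.3] is the case $M=\emptyset$. Part 2 shows that this condition is also necessary whenever $\sigma>0$ on $\Gamma$, and it identifies every exception when the variance is allowed to vanish.

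Parts 1 and 3 describe the failure of consistency. They allow flat regions, infinitely many local extrema, and a singular covariance.

## 3. The Size of the Error

In this section the estimator is consistent, that is, $\sigma=0$ on $M$. For contours we need one more condition.

**(A5)** If $p_1=p_2$, there is an $r_0>0$ such that $d_F$ has no local maximum on $\mathcal D$ with value in $(0,r_0)$.

This excludes arbitrarily small pockets in the complement of a contour. Neither (A4) nor (A5) imposes anything when $p_1<p_2$.

For $t>0$ we define two *margins* $u_t,\ell_t:\mathcal D\to[0,\infty]$. They measure how far $f$ can be raised, or lowered, near a point before an error larger than $t$ appears there:
$$
\begin{array}{ll}
u_t(x)=p_2-\min_{B_t(x)}f,\quad \ell_t(x)=\max_{B_t(x)}f-p_1, & \text{if } x\in F \text{ and } d_M(x)>t;\\[3pt]
u_t(x)=p_1-f(x), & \text{if } d_F(x)>t \text{ and } f(x)<p_1;\\[3pt]
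\ell_t(x)=f(x)-p_2, & \text{if } d_F(x)>t \text{ and } f(x)>p_2.
\end{array}
$$
All values not listed are $+\infty$. The first line adapts the one-sided modulus of [Mol], but we never differentiate it. The margins are nondecreasing in $t$, and Lemma 5.1 shows that
$$
\mu(t)=\inf_x\min\{u_t(x),\ell_t(x)\}
$$
is positive for every $t>0$. Define the Gaussian band probability
$$
G_n(t)=\operatorname{pr}\big(-\sqrt n\,\ell_t(x)\le\mathbb Z(x)\le\sqrt n\,u_t(x)\text{ for all }x\in\mathcal D\big).
$$

**Theorem 3.1.** *Assume (A1)–(A5), and let $\sigma=0$ on $M$.*

1. *If the numbers $t_n>0$ satisfy*
$$
\liminf_{n\to\infty}\ \inf_x\big[\sigma(x)+\sqrt n\min\{u_{t_n}(x),\ell_{t_n}(x)\}\big]>0,\tag{3.1}
$$
*then $\operatorname{pr}(\rho_n\le t_n)-G_n(t_n)\to0$.*
2. *If $\sigma>0$ on $\Gamma$, then*
$$
\sup_{t>0}\big|\operatorname{pr}(\rho_n\le t)-G_n(t)\big|\to0 .
$$

Part 2 involves no normalization, so it applies whatever the rate of convergence may be. It also shows that a growth condition on the margins is necessary, as well as sufficient, for a given rate.

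**Corollary 3.2.** *Assume (A1)–(A5), $M=\emptyset$, and $\sigma>0$ on $\Gamma$. For any sequence $t_n>0$, we have $\operatorname{pr}(\rho_n>t_n)\to0$ if and only if $\sqrt n\,\mu(t_n)\to\infty$. For any $\kappa>0$,*
$$
\rho_n=O_P\big(n^{-1/(2\kappa)}\big)\quad\text{if and only if}\quad\liminf_{t\downarrow0}t^{-\kappa}\mu(t)>0 .
$$

Even when the rate is $n^{-1/2}$, the normalized error need not have a limit law.

**Example 1** (oscillating slope). Let $\mathcal D=[-1,1]$, $p_1=-\infty$ and $p_2=0$. Put $f(x)=x(2+\sin\log|x|)$, with $f(0)=0$. This function is odd, increasing and bi-Lipschitz. Let $\widehat f_n=f+\bar\xi_n$ as in Section 1.1. For $0<r<\sqrt n$,
$$
\operatorname{pr}(\sqrt n\rho_n\le r)=\operatorname{pr}\big(|\xi_1|\le r\{2+\sin\log(r/\sqrt n)\}\big).
$$
This converges for no $r>0$.

### 3.1. Subanalytic Functions

Call $f$ *subanalytic* if its graph is a subanalytic subset of $\mathbb R^{d+1}$. This includes all continuous semialgebraic functions. It also includes every function that is real analytic on a neighbourhood in $\mathbb R^d$ of a box or a ball $\mathcal D$. For such functions the oscillation of Example 1 cannot occur, however singular the level is. We write $z_\pm=\max(\pm z,0)$.

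**Theorem 3.3.** *Assume (A1)–(A4), let $\sigma=0$ on $M$, and let $f$ be subanalytic. Then (A5) holds. If $\mu(0+)>0$, then $\operatorname{pr}(\rho_n=0)\to1$.*

*Otherwise $\mu(t)\sim c_ft^\kappa$ as $t\downarrow0$, for some $c_f>0$ and some rational $\kappa>0$. In this case the limits*
$$
U(x)=\lim_{\delta\downarrow0}\lim_{t\downarrow0}t^{-\kappa}\inf_{B_\delta(x)}u_t,\qquad
V(x)=\lim_{\delta\downarrow0}\lim_{t\downarrow0}t^{-\kappa}\inf_{B_\delta(x)}\ell_t
$$
*exist in $[c_f,\infty]$, and*
$$
n^{1/(2\kappa)}\rho_n\Rightarrow W^{1/\kappa},\qquad
W=\sup_x\max\left\{\frac{\mathbb Z(x)_+}{U(x)},\frac{\mathbb Z(x)_-}{V(x)}\right\}.
$$
*If $\Gamma\ne\emptyset$ and $\sigma>0$ on $\Gamma$, then this second case occurs and $\operatorname{pr}(W>0)\ge1/2$.*

Suppose that $f$ is analytic, that $\Gamma$ is nonempty and interior to $\mathcal D$ in $\mathbb R^d$, and that $\nabla f\neq0$ on $\Gamma$. Then $\kappa=1$, with $U=V=|\nabla f|$ on $\Gamma$ and $U=V=\infty$ elsewhere. The limit is $\sup_\Gamma|\mathbb Z|/|\nabla f|$, as in [Mol, CGW]. At a singular level both the rate and the form of the limit can change.

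**Example 2** (interaction of order $d$). Let $f(x)=x_1\cdots x_d$ on $[-1,1]^d$, with $p_1=-\infty$ and $p_2=0$. Then $M=\emptyset$.

Let $t<1$ and $x\in F$. Move each coordinate of $x$ away from zero by $t/\sqrt d$, stopping at $\pm1$, and choose the signs of any zero coordinates so that the product is negative. This gives
$$
u_t(x)\ge(t/\sqrt d)^{d-1}\max\{t/\sqrt d,\ \max_i|x_i|\},
$$
with equality at the origin. If $f(x)>0$, then $d_F(x)=\min_i|x_i|$. Hence $\ell_t(x)\ge t^{d-1}\max\{t,\max_i|x_i|\}$, and the value $t^d$ is approached near $(t,\dots,t)$.

It follows that $\kappa=d$, $U(0)=d^{-d/2}$, $V(0)=1$, and $U=V=\infty$ away from the origin. Therefore
$$
n^{1/(2d)}\rho_n\Rightarrow\max\big\{\sqrt d\,\mathbb Z(0)_+^{1/d},\ \mathbb Z(0)_-^{1/d}\big\}.
$$

### 3.2. Almost Sure Rates

We return to an arbitrary continuous $f$. For a function $s:\mathcal D\to[0,\infty)$, put
$$
\omega(s)=\inf\{t>0: u_t\ge s\text{ and }\ell_t\ge s\text{ on }\mathcal D\}.
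$$
Since $\mu(t)>0$ for all $t>0$, we have $\omega(s)\to0$ as $\|s\|\to0$. Let $\varepsilon_n=(2n^{-1}\log\log n)^{1/2}$.

**Theorem 3.4.** *Let $\widehat f_n$ be an IID average with $E\|X_1\|^2<\infty$. Assume (A2), (A4) and (A5), and let $\sigma=0$ on $M$. For each $\eta\in(0,1)$, almost surely,*
$$
\begin{aligned}
\rho_n&\le\omega\big(\varepsilon_n(\sigma+\eta)\big)&&\text{for all large }n,\\
\rho_n&\ge\omega\big(\varepsilon_n(\sigma-\eta)_+\big)&&\text{for infinitely many }n.
\end{aligned}
$$
*If $\sigma>0$ on $\Gamma$, then $\sigma+\eta$ and $(\sigma-\eta)_+$ may be replaced by $(1+\eta)\sigma$ and $(1-\eta)\sigma$.*

*If $f$ is subanalytic and $\mu(0+)=0$, then, whether or not $\sigma>0$ on $\Gamma$,*
$$
\limsup_{n\to\infty}\frac{\rho_n}{\varepsilon_n^{1/\kappa}}=\left[\sup_x\frac{\sigma(x)}{\min\{U(x),V(x)\}}\right]^{1/\kappa}\quad\text{almost surely.}\tag{3.2}
$$

## 4. Means of Random Sets and Their Boundaries

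Let $\boldsymbol A$ be a random closed set in $\mathbb R^d$ with almost surely nonempty boundary. Its oriented distance function
$$
b_{\boldsymbol A}=d_{\boldsymbol A}-d_{\mathbb R^d\setminus\boldsymbol A}
$$
is $1$-Lipschitz and vanishes exactly on $\partial\boldsymbol A$. Put $f=E[b_{\boldsymbol A}]$ on $\mathcal D$. As in [JS1], the expected set is $E[\boldsymbol A]=\{f\le0\}$ and the expected boundary is $E[\partial\boldsymbol A]=\{f=0\}$. Their plug-in estimators $\bar{\boldsymbol A}_n$ and $\partial\bar{\boldsymbol A}_n$ are based on the average of $n$ independent copies of $b_{\boldsymbol A}$.

Suppose that $E[b_{\boldsymbol A}(x_0)^2]<\infty$ for some $x_0\in\mathcal D$. Then $E\|b_{\boldsymbol A}\|^2<\infty$, and (A2) holds by the central limit theorem for Lipschitz fields [JM]; see also [JS1, Theorem 4.6]. Moreover, $f(x)=\sigma(x)=0$ if and only if $x\in\partial\boldsymbol A$ almost surely. Theorem 2.1 therefore takes a geometric form.

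**Corollary 4.1.** *Suppose that $E[b_{\boldsymbol A}(x_0)^2]<\infty$ for some $x_0\in\mathcal D$.*

1. *Let $E[\boldsymbol A]\ne\emptyset$. Then $\bar{\boldsymbol A}_n$ is consistent if and only if $\operatorname{pr}(x\in\partial\boldsymbol A)=1$ at every local minimum $x$ of $f$ with $f(x)=0$.*
2. *Let $\mathcal D$ be convex and $E[\partial\boldsymbol A]\ne\emptyset$. Then $\partial\bar{\boldsymbol A}_n$ is consistent if and only if $\operatorname{pr}(x\in\partial\boldsymbol A)=1$ at every local extremum $x$ of $f$ with $f(x)=0$.*

*In both cases, consistency in probability is equivalent to strong consistency, and the estimator converges in distribution whether or not it is consistent.*

We can now find the limits in two examples for which the conditions of [JS1] fail.

**Example 3** (two tangent discs; [JS1, Example 10]). Let $\boldsymbol A$ be a disc of radius $r$, centred at $(0,0)$ or at $(2r,0)$ with equal probability. Let $\mathcal D$ be a rectangle containing both discs. Then $f\ge0$ and $E[\boldsymbol A]=M_2=[0,2r]\times\{0\}$. On this segment, $\mathbb Z(x)=\xi(x_1-r)$ with $\xi$ standard normal. Thus $\bar{\boldsymbol A}_n$ converges in distribution to the left or the right half of the segment, each with probability $1/2$. Almost surely, $\limsup\rho_n=r$.

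**Example 4** (disc or annulus; [JS1, Example 8]). Let $\mathcal D=[-2,2]^2$. Let $\boldsymbol A$ be the unit disc with probability $1/3$, and the annulus $\{1/2\le|x|\le1\}$ otherwise. The expected boundary is the unit circle together with the origin. Since $f(x)=-|x|/3$ near the origin, we have $M=\{0\}$, and $\sigma(0)>0$. Hence $\partial\bar{\boldsymbol A}_n$ converges in distribution to the unit circle with its centre added with probability $1/2$. Almost surely, $\limsup\rho_n=1$.

## Appendix

### 5.1. Three Lemmas

For $z\in C(\mathcal D)$ and $a,b:\mathcal D\to[0,\infty]$, put
$$
S(z;a,b)=\sup_x\max\{z(x)-a(x),\,-z(x)-b(x)\},\qquad w_t(z)=\sup_{|x-y|\le t}|z(x)-z(y)|.
$$
The map $S(\cdot;a,b)$ is either identically $-\infty$ or finite and $1$-Lipschitz. Also,
$$
G_n(t)=\operatorname{pr}\{S(\mathbb Z;\sqrt nu_t,\sqrt n\ell_t)\le0\}.
$$

**Lemma 5.1.** *Assume (A4).*

1. *There are $\tau_0,c_0>0$ with the following property. If $h\in C(\mathcal D)$, $\|h-f\|<c_0$ and $0<t\le\tau_0$, then $B_t(x)$ meets $\{p_1\le h\le p_2\}$ whenever $\min_{B_t(x)}h\le p_2$ and $\max_{B_t(x)}h\ge p_1$.*
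2. *For each $t>0$, the function $p_2-\min_{B_t(x)}f$ is bounded away from zero on $F\setminus M_2$, and $\max_{B_t(x)}f-p_1$ is bounded away from zero on $F\setminus M_1$. Moreover, $\mu(t)>0$.*

*Proof.* If $p_1=p_2$, part 1 is the intermediate value theorem. If $p_1<p_2$, choose $\tau_0$ and $c_0$ so that every such $h$ oscillates by less than $p_2-p_1$ on each ball of radius $\tau_0$. If the ball missed $\{p_1\le h\le p_2\}$, then the minimum of $h$ on it would be below $p_1$ and the maximum above $p_2$. This is impossible.

For part 2, note that $F\setminus M_2$ lies in the closure of $\{f<p_2\}$. This compact set is covered by finitely many open balls of radius $t$ with centres $y_i\in\{f<p_2\}$. Thus $\min_i(p_2-f(y_i))$ is a positive lower bound. The argument for $M_1$ is symmetric. The remaining finite margins occur on the compact set $\{d_F\ge t\}$, where the distance from $f(x)$ to $[p_1,p_2]$ is continuous and positive. Hence $\mu(t)>0$. $\square$

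The next lemma converts a bound on the Hausdorff error into a band condition. The loss in the conversion is the local oscillation of the perturbation, and does not involve the regularity of $f$.

**Lemma 5.2.** *Assume (A4) and (A5). There are $\tau_1,c_1>0$ with the following property. Let $g\in C(\mathcal D)$ vanish on $M$ and satisfy $\|g\|<c_1$. Put $H=\{p_1\le f+g\le p_2\}$. Then, for $0<t\le\tau_1$,*
$$
S(g;u_t,\ell_t)<-w_t(g)\ \Longrightarrow\ \rho(H,F)\le t\ \Longrightarrow\ S(g;u_t,\ell_t)\le w_t(g).
$$

*Proof.* Take $\tau_1\le\tau_0$ and $c_1\le c_0$. If $p_1<p_2$, require also that $c_1\le p_2-p_1$. If $p_1=p_2=p$, require that $\tau_1<r_0$ and that $|f-p|\ge c_1$ on $\{d_F\ge r_0\}$. Write $w=w_t(g)$.

Suppose that $S(g;u_t,\ell_t)<-w$, and let $x\in F$. If $d_M(x)\le t$, then $d_H(x)\le t$, because $M\subset H$. Otherwise, let $y$ minimize $f$ on $B_t(x)$. Then
$$
f(y)+g(y)\le f(y)+g(x)+w<p_2 .
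$$
Similarly, $f+g>p_1$ somewhere on $B_t(x)$. Lemma 5.1 gives $d_H(x)\le t$.

Next let $d_F(x)>t$. If $f(x)>p_2$, then $-g(x)<\ell_t(x)=f(x)-p_2$, so $x\notin H$. The case $f(x)<p_1$ is symmetric. Hence $\rho(H,F)\le t$.

Now suppose that $\rho(H,F)\le t$. If $x\in F$ and $d_M(x)>t$, choose $y\in H\cap B_t(x)$. Then
$$
g(x)\le g(y)+w\le p_2-f(y)+w\le u_t(x)+w,
$$
and similarly $-g(x)\le\ell_t(x)+w$.

It remains to consider $d_F(x)>t$. By symmetry, assume that $f(x)>p_2$. We show that $f(x)+g(x)>p_2$, which is the inequality $-g(x)<\ell_t(x)$. We know that $x\notin H$. If $p_1<p_2$, this suffices, since $f(x)+g(x)>p_2-c_1\ge p_1$.

If $p_1=p_2=p$, let $C$ be the connected component of $\{d_F>t\}$ that contains $x$. By (A4), $\mathcal D$ is locally connected, so $C$ is open. Let $y$ maximize $d_F$ on $\overline C$. Since $d_F(y)>t$ and $C$ is closed in $\{d_F>t\}$, we have $y\in C$. Thus $y$ is a local maximum of $d_F$, and (A5) gives $d_F(y)\ge r_0$. Consequently $f-p$ and $f+g-p$ have the same sign at $y$. Neither vanishes on the connected set $C$, so they have the same sign at $x$. $\square$

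The first part of the next lemma is a version of the classical absence of tangencies for Gaussian paths [Ylv]. We include the standard conditioning argument, because we need uniformity in the barrier.

**Lemma 5.3.**

1. *Let $K\subset\mathcal D$ be compact, with $\sigma>0$ on $K$. There is a $C_K<\infty$ such that*
$$
\operatorname{pr}\Big(\big|\sup_K(\mathbb Z-a)\big|\le\eta\Big)\le C_K\eta
$$
*for all $a:K\to[0,\infty]$ and all $\eta>0$.*
2. *For each $c>0$, $\operatorname{pr}(|S(\mathbb Z;a,b)|\le\eta)\to0$ as $\eta\downarrow0$, uniformly over all $a,b:\mathcal D\to[0,\infty]$ with $\sigma+\min(a,b)\ge c$.*

*Proof.* For $x_j\in K$, put $\xi_j=\mathbb Z(x_j)/\sigma(x_j)$ and $h_j(x)=E[\xi_j\mathbb Z(x)]$. The function $h_j$ is continuous, and $h_j(x_j)=\sigma(x_j)$. We can therefore choose finitely many $x_j$, and compact sets $K_j$ with union $K$, such that $h_j\ge\gamma_j=\sigma(x_j)/2$ on $K_j$.

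The field $Y_j=\mathbb Z-\xi_jh_j$ is independent of the standard normal variable $\xi_j$. Given $Y_j$, the function
$$
r\mapsto\sup_{K_j}(rh_j+Y_j-a)
$$
is either identically $-\infty$, or is finite and increases with slope at least $\gamma_j$. It thus lies in $[-\eta,\eta]$ on a set of length at most $2\eta/\gamma_j$. The supremum over $K$ equals the supremum over one of the $K_j$. Part 1 follows with $C_K=\sum_j1/\gamma_j$.

For part 2, let $R_\theta$ be the supremum of $|\mathbb Z|$ on $\{\sigma\le\theta\}$, with $R_\theta=0$ if this set is empty. By separability and continuity, $\mathbb Z$ almost surely vanishes on all of $\{\sigma=0\}$. Compactness then gives $R_\theta\to0$ almost surely as $\theta\downarrow0$.

Take $0<\theta<c/2$ and $\eta<c/4$. On $\{\sigma\le\theta\}$ we have $a,b\ge c/2$. If $R_\theta<c/4$, this set contributes less than $-\eta$ to the supremum defining $S$. Applying part 1 to $\mathbb Z$ and $-\mathbb Z$ on $K=\{\sigma\ge\theta\}$, we get
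$$
\operatorname{pr}(|S(\mathbb Z;a,b)|\le\eta)\le\operatorname{pr}(R_\theta\ge c/4)+2C_K\eta .
$$
Let $\eta\downarrow0$, and then $\theta\downarrow0$. $\square$

### 5.2. Proofs

*Proof of Theorem 2.1.* We first check that $\{(x,z):x\in L(z)\}$ is closed. Suppose that $x\in M_2$ and $z(x)>0$. Every point of $F$ close enough to $x$ also lies in $M_2$. Hence $x'\notin L(z')$ for all $(x',z')$ near $(x,z)$. The same argument applies to $M_1$, and $F$ is closed. It follows that $L$ is compact-valued and upper semicontinuous, and hence measurable. It also follows that
$$
z\mapsto\rho(L(z),F)=\sup_{x\in F}d_{L(z)}(x)
$$
is lower semicontinuous.

We use the usual criterion for convergence $A_n\to A$ of compact subsets of $\mathcal D$. Each $x\notin A$ must have a neighbourhood that eventually misses $A_n$, and $d_{A_n}(x)\to0$ must hold for each $x\in A$.

*Part 1.* By (A3), separability and continuity, $\mathbb Z_n$ almost surely vanishes on all of $M\cap\{\sigma=0\}$. This property depends only on the law of $\mathbb Z_n$. By Skorokhod's representation, we may assume that $\|\mathbb Z_n-\mathbb Z\|\to0$ almost surely, with $\widehat f_n=f+\mathbb Z_n/\sqrt n$.

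Consider the sets $K=B\cap\{f=p_j\}$, where $j\in\{1,2\}$ and $B$ is a closed Euclidean ball with rational centre and radius. Let $\mathcal C$ be the countable family of those that are nonempty and on which $\sigma>0$. By Lemma 5.3, almost surely,
$$
\min_K\mathbb Z\ne0\quad\text{and}\quad\max_K\mathbb Z\ne0\qquad\text{for every }K\in\mathcal C.\tag{5.1}
$$
Fix an outcome with all these properties.

Let $x\notin L(\mathbb Z)$. If $x\notin F$, uniform convergence shows that a neighbourhood of $x$ eventually misses $\widehat F_n$. If $x\in M_2$ and $\mathbb Z(x)>0$, then on some neighbourhood of $x$ we have $f\ge p_2$ and, eventually, $\mathbb Z_n>0$. This neighbourhood eventually misses $\widehat F_n$. The case of $M_1$ is symmetric.

Let $x\in L(\mathbb Z)$ and $0<t\le\tau_0$. We claim that eventually $\min_{B_t(x)}\widehat f_n\le p_2$. There are three cases.

- If $x\notin M_2$, then $B_t(x)$ contains a point where $f<p_2$.
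- If $x\in M_2$ and $\sigma(x)=0$, then $\widehat f_n(x)=p_2$.
- If $x\in M_2$ and $\sigma(x)>0$, choose $K\in\mathcal C$ with $x\in K\subset B_t(x)\cap\{f=p_2\}$. Since $\mathbb Z(x)\le0$, (5.1) gives a point $y\in K$ with $\mathbb Z(y)<0$. Eventually $\widehat f_n(y)<p_2$.

Symmetrically, $\max_{B_t(x)}\widehat f_n\ge p_1$ eventually. By Lemma 5.1, $B_t(x)$ eventually meets $\widehat F_n$. Thus $\widehat F_n\to L(\mathbb Z)$.

*Part 2.* Clearly (a) implies (b). By part 1, (b) implies that $L(\mathbb Z)=F$ almost surely. If $x\in M$ and $\sigma(x)>0$, then $\operatorname{pr}(x\notin L(\mathbb Z))\ge1/2$. Hence (b) implies (c).

Assume (c), and work on the original probability space. By (A1), almost surely every $x\notin F$ has a neighbourhood that eventually misses $\widehat F_n$. For $x\in F$, only the first two of the three cases above can occur. These need only (A1) and (A3). Lemma 5.1 then gives (a).

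*Part 3.* Put $\Delta=\operatorname{ess\,sup}\rho(L(\mathbb Z),F)$. For $r<\Delta$, part 1 gives
$$
\operatorname{pr}(\rho_n>r\text{ infinitely often})\ge\liminf_n\operatorname{pr}(\rho_n>r)\ge\operatorname{pr}\{\rho(L(\mathbb Z),F)>r\}>0 .
$$
The event on the left is invariant under finite permutations of the $X_i$. It has probability one by the Hewitt–Savage law. Thus $\limsup\rho_n\ge\Delta$ almost surely.

For the upper bound, let $\mathcal S$ be the support of the law of $\mathbb Z$. By lower semicontinuity, $\rho(L(z),F)\le\Delta$ for every $z\in\mathcal S$. The support of a centred Gaussian measure on a separable Banach space is the intersection of the kernels of the continuous linear functionals $\varphi$ that vanish almost surely [Bog, Section 3.6]. For each such $\varphi$, (A2) and the converse to the central limit theorem give $\varphi(X_1-f)=0$ almost surely. Hence the support of $X_1-f$ lies in the linear space $\mathcal S$. Almost surely, therefore, $\mathbb Z_n\in\mathcal S$ and
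$$
\rho(L(\mathbb Z_n),F)\le\Delta\quad\text{for all }n.\tag{5.2}
$$

Fix $0<t\le\tau_0$. By (A1) and Lemma 5.1(2), for all large $n$ we have $\min_{B_t(x)}\widehat f_n\le p_2$ simultaneously for all $x\in F\setminus M_2$. For $x\in L(\mathbb Z_n)\cap M_2$, we have $\widehat f_n(x)\le p_2$ by the definition of $L$. The symmetric statements hold at $p_1$. By Lemma 5.1(1), for all large $n$ every point of $L(\mathbb Z_n)$ is within $t$ of $\widehat F_n$.

Together with (5.2), this shows that eventually all of $F$ is within $\Delta+t$ of $\widehat F_n$. By (A1), eventually all of $\widehat F_n$ is within $t$ of $F$. Letting $t\downarrow0$ completes the proof. $\square$

We record a consequence of the definition of the margins:
$$
\min\{u_t(x),\ell_t(x)\}\ge\min_{j=1,2}|f(x)-p_j|.\tag{5.3}
$$
If $\sigma>0$ on $\Gamma$, compactness therefore gives a $c_*>0$ such that, for every $x$ and $t$,
$$
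\sigma(x)\ge c_*\quad\text{or}\quad\min\{u_t(x),\ell_t(x)\}\ge c_* .\tag{5.4}
$$

*Proof of Theorem 3.1.* For part 1, we may pass to subsequences and assume that either $\inf_nt_n>0$ or $t_n\to0$. In the first case both probabilities tend to one, by Theorem 2.1 and the bound
$$
G_n(t)\ge\operatorname{pr}\{\|\mathbb Z\|\le\sqrt n\,\mu(t)\}.\tag{5.5}
$$

Let $t_n\to0$, and take a Skorokhod representation as before. Then
$$
\eta_n=\|\mathbb Z_n-\mathbb Z\|+w_{t_n}(\mathbb Z_n)\le3\|\mathbb Z_n-\mathbb Z\|+w_{t_n}(\mathbb Z)\to0
$$
almost surely. Put $S_n=S(\mathbb Z;\sqrt nu_{t_n},\sqrt n\ell_{t_n})$, so that $G_n(t_n)=\operatorname{pr}(S_n\le0)$.

The function $g=\mathbb Z_n/\sqrt n$ vanishes on $M$ by (A3). Suppose that $\|g\|<c_1$ and $t_n\le\tau_1$. By Lemma 5.2, $S_n<-\eta_n$ implies $\rho_n\le t_n$, and $S_n>\eta_n$ implies $\rho_n>t_n$. For each $\eta>0$ and all large $n$, it follows that
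$$
|\operatorname{pr}(\rho_n\le t_n)-G_n(t_n)|
\le\operatorname{pr}(\|\mathbb Z_n\|\ge c_1\sqrt n)+\operatorname{pr}(\eta_n>\eta)+\operatorname{pr}(|S_n|\le\eta).
$$
The first two terms tend to zero. By (3.1) and Lemma 5.3(2), the third tends to zero with $\eta$, uniformly over large $n$. This proves part 1.

If $\sigma>0$ on $\Gamma$, then (5.4) shows that every sequence $t_n$ satisfies (3.1). Part 2 follows by choosing $t_n$ to attain the supremum to within $1/n$. $\square$

*Proof of Corollary 3.2.* Let $\Phi$ be the standard normal distribution function. Suppose that $\sqrt n\,\mu(t)<R\le c_*\sqrt n$. Then one of the margins is below $R/\sqrt n$ at some point $x$. By (5.4), $\sigma(x)\ge c_*$, and hence
$$
G_n(t)\le\Phi(R/c_*)<1.\tag{5.6}
$$
The first equivalence follows from (5.5), (5.6) and Theorem 3.1(2).

Now put $t_n=Cn^{-1/(2\kappa)}$. If $\mu(t)\ge ct^\kappa$ for small $t$, then $\sqrt n\,\mu(t_n)\ge cC^\kappa$ for large $n$. By (5.5), $n^{1/(2\kappa)}\rho_n=O_P(1)$.

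Conversely, suppose that this bound holds. Choose $C$ so that $\liminf_n\operatorname{pr}(\rho_n\le t_n)>\Phi(1/c_*)$. By (5.6), $\mu(t_n)\ge n^{-1/2}$ for all large $n$. For such $n$ and $t_{n+1}\le t\le t_n$, monotonicity gives
$$
\mu(t)\ge(n+1)^{-1/2}\ge2^{-1/2}(t/C)^\kappa .\qquad\square
$$

*Proof of Theorem 3.3.* The graph of $f$ is compact and subanalytic, so it is definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. We use three standard properties of this structure [DM].

- Sets and functions obtained from definable ones by first-order formulas are definable.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function from an interval $(0,\tau)$ to $(0,\infty)$ is asymptotic to $ct^q$ as $t\downarrow0$, for some $c>0$ and some rational $q$.

Each local maximum value of $d_F$ is the maximum of $d_F$ on some member of a countable base of $\mathcal D$. The set of these values is thus countable. It is also definable, and hence finite. This proves (A5).

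Suppose that $\mu(0+)>0$, and put $g=\widehat f_n-f$. With probability tending to one, $\|g\|<\min\{c_1,\mu(0+)/3\}$. On this event, for every $t>0$,
$$
S(g;u_t,\ell_t)\le\|g\|-\mu(0+)<-2\|g\|\le-w_t(g).
$$
Lemma 5.2 then gives $\rho_n=0$.

Suppose that $\mu(0+)=0$. The function $\mu$ is definable and positive, so $\mu(t)\sim c_ft^\kappa$ with $\kappa>0$ rational. For fixed $x$ and $\delta$, the function $t\mapsto\inf_{B_\delta(x)}u_t$ is monotone. Near zero it is either identically infinite, or finite, positive and definable. The inner limit defining $U(x)$ therefore exists in $[c_f,\infty]$. The outer limit exists by monotonicity in $\delta$. The same holds for $V$.

We next show, by the usual argument for epi-convergence, that for $z\in C(\mathcal D)$ and $\lambda>0$,
$$
\sup_{\mathcal D}(z-\lambda t^{-\kappa}u_t)\to\sup_{\mathcal D}(z-\lambda U)\qquad(t\downarrow0).\tag{5.7}
$$
The same proof applies to $\ell_t$ and $V$.

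For any $x$ and $\delta$, the left side is at least $\min_{B_\delta(x)}z-\lambda t^{-\kappa}\inf_{B_\delta(x)}u_t$. Letting $t\downarrow0$ and then $\delta\downarrow0$ shows that its lower limit is at least $z(x)-\lambda U(x)$.

For the reverse inequality, we may assume that the upper limit exceeds $-\infty$. Choose $t_k\downarrow0$ and $y_k\to x$ such that $z(y_k)-\lambda t_k^{-\kappa}u_{t_k}(y_k)$ tends to this upper limit. Since $y_k$ eventually lies in each $B_\delta(x)$, we have $\liminf_kt_k^{-\kappa}u_{t_k}(y_k)\ge U(x)$. The upper limit is thus at most $z(x)-\lambda U(x)$. This proves (5.7).

Fix $r>0$ and put $t_n=rn^{-1/(2\kappa)}$. Then $\sqrt n=r^\kappa t_n^{-\kappa}$ and $\sqrt n\,\mu(t_n)\to c_fr^\kappa$, so (3.1) holds. By (5.7),
$$
S(\mathbb Z;\sqrt nu_{t_n},\sqrt n\ell_{t_n})\to S(\mathbb Z;r^\kappa U,r^\kappa V).
$$
The limit is almost surely nonzero, by Lemma 5.3(2). Theorem 3.1(1) now gives
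$$
\operatorname{pr}\big(n^{1/(2\kappa)}\rho_n\le r\big)\to\operatorname{pr}\{S(\mathbb Z;r^\kappa U,r^\kappa V)\le0\}=\operatorname{pr}(W\le r^\kappa).
$$
Since $0\le W\le\|\mathbb Z\|/c_f$, this is the claimed convergence in distribution.

Finally, let $\Gamma\ne\emptyset$ and $\sigma>0$ on $\Gamma$. Then $M=\emptyset$. At any point of $\Gamma$, one of the margins tends to zero with $t$, so $\mu(0+)=0$. For small $t$, choose $x_t$ with $\min\{u_t(x_t),\ell_t(x_t)\}\le2\mu(t)$, and let $x$ be a limit point of $x_t$ as $t\downarrow0$. Then $\min\{U(x),V(x)\}\le2c_f$, and $x\in\Gamma$ by (5.3). Since $\sigma(x)>0$, we obtain $\operatorname{pr}(W>0)\ge1/2$. $\square$

*Proof of Theorem 3.4.* Put $g_n=\widehat f_n-f$. Almost surely, every $g_n$ vanishes on $M$.

We use the following theorem of Pisier [Pis]; see also [LT, Chapter 10]. If a centred random element of a separable Banach space satisfies the central limit theorem and has square integrable norm, then the partial sums of its independent copies, divided by $(2n\log\log n)^{1/2}$, almost surely form a relatively compact sequence.

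Thus $(g_n/\varepsilon_n)$ is almost surely relatively compact in $C(\mathcal D)$. By the scalar law of the iterated logarithm on a countable dense set, every limit point $h$ satisfies $|h|\le\sigma$. Hence, almost surely,
$$
(g_n/\varepsilon_n)\text{ is equicontinuous},\qquad |g_n|\le\varepsilon_n(\sigma+\eta/2)\text{ for all large }n.\tag{5.8}
$$

*Upper bound.* Let $\omega_n=\omega(\varepsilon_n(\sigma+\eta))$, which tends to zero. By (5.8), for all large $n$ and all $t\in(\omega_n,\omega_n+1/n)$,
$$
S(g_n;u_t,\ell_t)\le-\eta\varepsilon_n/2<-w_t(g_n).
$$
Lemma 5.2 gives $\rho_n\le t$ for all these $t$. Hence $\rho_n\le\omega_n$.

*Lower bound.* Now let $\omega_n=\omega(\varepsilon_n(\sigma-\eta)_+)$, which also tends to zero. There is nothing to prove if $\omega_n=0$ infinitely often, so assume that $\omega_n>0$ for all large $n$.

For each $0<t<\omega_n$, there is a point $y$ at which $u_t(y)$ or $\ell_t(y)$ is less than $\varepsilon_n(\sigma(y)-\eta)_+$. The margins are nonnegative, so $\sigma(y)>\eta$. Choose $t_j\uparrow\omega_n$ so that the same margin is involved for every $j$ and the corresponding points $y_j$ converge to a point $x_n$. Put $e_n=1$ if this margin is $u$, and $e_n=-1$ if it is $\ell$. The pairs $(x_n,e_n)$ are deterministic, and $\sigma(x_n)\ge\eta$.

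Suppose that
$$
e_ng_n(x_n)>\varepsilon_n\{\sigma(x_n)-\eta/2\}.\tag{5.9}
$$
By continuity, the same inequality holds at $y_j$ for large $j$. Hence $S(g_n;u_{t_j},\ell_{t_j})>\eta\varepsilon_n/2$. For large $n$, (5.8) gives $\eta\varepsilon_n/2>w_{\omega_n}(g_n)$. Lemma 5.2 then yields $\rho_n>t_j$ for large $j$, so $\rho_n\ge\omega_n$. It remains to show that (5.9) almost surely holds infinitely often, although the point $x_n$ moves with $n$.

Choose an integer $\theta\ge2$ with $\|\sigma\|(\theta^{-1}+\theta^{-1/2})<\eta/2$, and put $n_k=\theta^k$. By compactness, there is a pair $(x,e)\in\mathcal D\times\{-1,1\}$ such that every neighbourhood $N$ of it satisfies
$$
\sum_{k:\,(x_{n_k},e_{n_k})\in N}k^{-1}=\infty .
$$
From a shrinking sequence of neighbourhoods, select successive finite sets of indices, each with harmonic sum at least one. Their union $I$ satisfies $\sum_{k\in I}k^{-1}=\infty$, and $(x_{n_k},e_{n_k})\to(x,e)$ along $I$. By (5.8), it suffices to prove that
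$$
\limsup_{k\in I}\frac{e\,g_{n_k}(x)}{\varepsilon_{n_k}}>\sigma(x)-\eta/2\quad\text{almost surely.}\tag{5.10}
$$

The sequence $e\,n\,g_n(x)$ is a centred random walk whose steps have variance $\sigma^2(x)$. By Strassen's invariance principle [Str], it can be realized as $\sigma(x)\beta(n)+o(n\varepsilon_n)$ almost surely, where $\beta$ is a standard Brownian motion. The events
$$
\big\{\beta(n_k)-\beta(n_{k-1})\ge(1-\theta^{-1})n_k\varepsilon_{n_k}\big\}
$$
are independent. Their probabilities are
$$
1-\Phi\big(\{2(1-\theta^{-1})\log\log n_k\}^{1/2}\big)=k^{-(1-1/\theta)+o(1)},
$$
which exceeds $1/k$ for large $k$. By the Borel–Cantelli lemma, infinitely many of these events with $k\in I$ occur. The law of the iterated logarithm for $\beta$ gives $\limsup_k|\beta(n_{k-1})|/(n_k\varepsilon_{n_k})\le\theta^{-1/2}$. The left side of (5.10) is therefore at least $\sigma(x)(1-\theta^{-1}-\theta^{-1/2})$. This proves (5.10).

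*Positive variance.* Suppose that $\sigma>0$ on $\Gamma$, and apply the two bounds with $\eta'=\eta\min(c_*,1)$. Where $\sigma\ge c_*$, we have
$$
\sigma+\eta'\le(1+\eta)\sigma\qquad\text{and}\qquad\sigma-\eta'\ge(1-\eta)\sigma .
$$
Elsewhere all margins are at least $c_*$, by (5.4). For large $n$, those points do not affect any of the values of $\omega$ involved. This gives the multiplicative form.

*Subanalytic functions.* Put $Q=\min(U,V)\ge c_f$. For a continuous $s\ge0$, put $\Lambda(s)=\sup_x s(x)/Q(x)$. Let $\lambda>0$ and $t=(\lambda\varepsilon)^{1/\kappa}$. Both margins dominate $\varepsilon s$ if and only if
$$
\sup_{\mathcal D}\{s-\lambda t^{-\kappa}\min(u_t,\ell_t)\}\le0 .
$$
By (5.7), this supremum tends to $\sup_{\mathcal D}(s-\lambda Q)$ as $\varepsilon\downarrow0$. The limit is positive if $\lambda<\Lambda(s)$, and it is at most $-(\lambda-\Lambda(s))c_f$ if $\lambda>\Lambda(s)$. Hence
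$$
\varepsilon^{-1/\kappa}\omega(\varepsilon s)\to\Lambda(s)^{1/\kappa}.
$$
Both $\Lambda(\sigma+\eta)$ and $\Lambda((\sigma-\eta)_+)$ are within $\eta/c_f$ of $\Lambda(\sigma)$. Letting $\eta\downarrow0$ along a sequence in the two bounds proves (3.2). $\square$

## References

[AP] V. V. Anisimov and G. Ch. Pflug. Z-theorems: limits of stochastic equations. *Bernoulli*, 6:917–938, 2000.

[Bog] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, Providence, 1998.

[CGR] A. Cuevas, W. González-Manteiga, and A. Rodríguez-Casal. Plug-in estimation of general level sets. *Aust. N. Z. J. Stat.*, 48:7–19, 2006.

[CGW] Y.-C. Chen, C. R. Genovese, and L. Wasserman. Density level sets: asymptotics, inference, and visualization. *J. Amer. Statist. Assoc.*, 112:1684–1696, 2017.

[CHT] V. Chernozhukov, H. Hong, and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75:1243–1284, 2007.

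[DM] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[DP] M. Dambrine and B. Puig. Oriented distance point of view on random sets. *ESAIM Control Optim. Calc. Var.*, 26: article 84, 2020.

[JM] N. C. Jain and M. B. Marcus. Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.*, 19:216–231, 1975.

[JS1] H. K. Jankowski and L. I. Stanberry. Confidence sets in boundary and set estimation. arXiv:0903.1869v1, 2009.

[JS2] H. K. Jankowski and L. I. Stanberry. Confidence regions for means of random sets using oriented distance functions. *Scand. J. Stat.*, 39:340–357, 2012.

[KKN] S. Khan, T. Komarova, and D. Nekipelov. Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200, 2026.

[LT] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, Berlin, 1991.

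[Mol] I. S. Molchanov. A limit theorem for solutions of inequalities. *Scand. J. Stat.*, 25:235–242, 1998.

[Pis] G. Pisier. Le théorème de la limite centrale et la loi du logarithme itéré dans les espaces de Banach. *Séminaire Maurey–Schwartz*, École Polytechnique, 1975–1976.

[SSN] A. Singh, C. Scott, and R. Nowak. Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, 37:2760–2782, 2009.

[Str] V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 3:211–226, 1964.

[TRS] F. J. E. Telschow, J. Ren, and A. Schwartzman. SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139, 2023.

[Ylv] D. Ylvisaker. A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.*, 39:261–262, 1968.
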